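# Upper and Lower Bounds on the Size of Integral Unit Commitment Formulations with Ramping, Max-Up Times, and Duration-Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exact convex hull prices can be computed by linear programming once the convex hull of each generator is known. For the most general generators of the Midcontinent ISO (MISO), Yu, Guan, and Chen describe this hull with $O(T^3)$ inequalities over $T$ periods. We ask which generator features make this size necessary. Suppose that the generator data admit $K$ output levels, as they do on a grid of $K$ points, and that the shut-down cost is a step function of the up time with $J$ steps. When $K$, $J$, and the number of start-up types are bounded, we give an integral formulation of size $O(T)$ that captures time-variant capacity and ramp limits, a max-up time limit, and flexible min-up/-down time limits together. Conversely, when $J$ and $K$ are at most the max-up time and the latter is at most $T/3$, we construct a generator that needs $\Omega(JKT)$ inequalities. It has a two-piece linear production cost and time-variant ramp rates that are zero in most periods. The bound concerns the hull that retains the hourly production costs and the number of shut-downs of each type. For this hull, cubic size cannot be avoided in the worst case.

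**Index Terms**—Convex Hull Pricing, Extension Complexity, Integral Formulation, Max-Up Time.

## Nomenclature

*A. Sets and Dimensions*

- $T$: Number of periods. Intervals of periods or lengths contain integers only.
- $\Lambda$, $K$: Set of output levels and a bound on its size.
- $J$, $J'$: Numbers of shut-down types and start-up types.

*B. Parameters*

- $\underline P_s/\overline P_s$: Min/max output in period $s$.
- $V^u_s/V^e_s$: Ramp-up/-down rate between periods $s-1$ and $s$.
- $\overline V^u_s/\overline V^e_s$: Start-up/shut-down output limit in period $s$.
- $L$, $\overline L$, $\ell$: Min-up, max-up, and min-down time limits.
- $c_s$: Convex piecewise linear production cost with at most $N$ pieces.

*C. Decision Variables*

- $u_s$, $v_s$, $e_s$: On, start-up, and shut-down indicators.
- $x_s$, $f_s$: Output and production cost in period $s$.
- $\sigma_j$, $\delta_j$: Numbers of shut-downs and start-ups of type $j$.

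## I. Introduction

Convex hull prices minimize the uplift payments in an electricity market with nonconvex offers [2]. They are dual values of a linear program in which the feasible set of each generator is replaced by its convex hull [3]. The size of that program is governed by the sizes of the single-generator formulations.

Without general ramping constraints, formulations of size $O(T)$ are known for min-up/-down time limits [4], start-up and shut-down limits [5], and max-up time limits [6], [1]. With ramping, the general formulations follow the dynamic program of [7] and keep a copy of the dispatch variables for every ON interval. They have cubic size [8]–[10]. Guan, Pan, and Zhou [9] also use a finite set of candidate outputs to obtain linear growth in $T$, for a fixed generator with time-invariant limits, piecewise linear costs, and no max-up time limit. Adding such a limit through a duration counter multiplies the size by $\overline L$. Descriptions in the original variables are known for special cases; see [11] and the recent papers [12], [13].

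Yu, Guan, and Chen [1] report that MISO generators have max-up time limits, flexible min-up/-down time limits, and time-variant parameters. Their formulation, called EUC, captures these features together with duration-dependent start-up and shut-down costs. It has $O(N\overline L^2T+T^2)$ inequalities. About 41% of their generators are assigned to it, and its size is the reason for their iterative algorithm. It is therefore natural to ask which of these features actually require a large formulation. Our contributions are the following.

1. For a generator with $K$ output levels, we give a convex hull formulation of size $O(JK^2T+J'T)$ that captures all of the above features (Theorem 1). This bound does not depend on $L$, $\overline L$, or $\ell$. Thus ramping can be combined with max-up and flexible time limits at linear size when $K$, $J$, and $J'$ are bounded.
2. For $J,K\le\overline L\le T/3$, we prove a worst-case lower bound of $\Omega(JKT)$ (Theorem 2). It uses time-variant ramp limits, and it applies to formulations that retain hourly production costs and shut-down types. Output levels and shut-down types therefore contribute multiplicatively.
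3. We deduce that the cubic size of EUC is optimal in the worst case among such formulations, already for a two-piece linear cost (Corollary 1). We also identify three parameter ranges in which $\Theta(JKT)$ is the exact worst-case order (Corollary 2).

The lower bound uses the rectangle covering method [14], [15] in its weighted form, which was recently applied to spanning trees in [16]. Conforti, Di Summa, and Faenza [17] prove a different optimality property of disjunctive formulations, concerning the number of additional variables. We know of no published cubic lower bound for a single generator with piecewise linear costs.

Section II defines the model. Section III gives the formulations, Section IV gives the lower bound, and Section V compares the two. Section VI concludes.

## II. Convex Hull Pricing and the Single-Generator Model

A *run* consists of an ON interval $[t,k]\subseteq[1,T]$ and outputs satisfying

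$$
\begin{aligned}
&\underline P_s\le x_s\le\overline P_s\quad(t\le s\le k),\qquad x_t\le\overline V^u_t,\qquad x_k\le\overline V^e_k,\\
&-V^e_s\le x_s-x_{s-1}\le V^u_s\quad(t<s\le k).
\end{aligned}\tag{1}
$$

Its length must satisfy $L_t\le k-t+1\le\overline L$. A *schedule* is a possibly empty sequence of runs in which a run ending at $k$ is separated from the next run by at least $\ell_k$ OFF periods. The given numbers $L_t\in\{1,L\}$ and $\ell_k\in\{1,\ell\}$ express the flexible limits of [1]. The generator is off outside the horizon and is free to start in period 1.

The lengths $[1,\overline L]$ are partitioned into $J$ intervals, called shut-down types. The OFF lengths are partitioned into $J'$ intervals, called start-up types, and the first start-up has the last type. A constant shut-down cost corresponds to $J=1$. The general cost $S(k-t+1)$ of EUC corresponds to one type per length. Hot, warm, and cold starts correspond to $J'=3$.

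Let $\mathcal X$ be the set of vectors $(u,v,e,\sigma,\delta,x,f)$ of schedules. A run $[t,k]$ sets $v_t=e_{k+1}=1$. We require $f_s\ge c_s(x_s)$ in ON periods, and $x_s=0$ and $f_s\ge0$ in OFF periods.

A *convex hull formulation* is a linear system, possibly with additional variables, that projects onto $\operatorname{conv}(\mathcal X)$. Its *size* is its number of inequalities. Uplift payments are computed from the self-scheduling profit

$$
\max_{\mathcal X}\ \sum_s(\gamma_sx_s-G_su_s-\mu_sf_s)-\sum_jS_j\sigma_j-\sum_jS'_j\delta_j. \tag{2}
$$

Here $\gamma$ is the price, $G$ is the no-load cost, and $\mu$ is an hourly cost multiplier such as a fuel price. We call a linear system *profit-exact* if its projection contains $\mathcal X$ and gives the correct value of (2) for all $\gamma,G\in\mathbb R^T$ and all $\mu,S,S'\ge0$. Every convex hull formulation is profit-exact.

Let $\mathcal P=[\min_s\underline P_s,\max_s\overline P_s]\subset\mathbb R$. The generator *has $K$ levels* if there is a set $\Lambda\subseteq\mathcal P$ with $|\Lambda|\le K$ such that:

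- $\Lambda$ contains every capacity limit, start-up limit, shut-down limit, and cost breakpoint that lies in $\mathcal P$;
- if $\lambda\in\Lambda$ and $V$ is any of the ramp rates, then each of $\lambda\pm V$ that lies in $\mathcal P$ belongs to $\Lambda$.

If all these data are multiples of a common unit, the grid points in $\mathcal P$ form such a set. For time-invariant data with $V^u=V^e=V>0$, one can take $K\le(N+3)(1+(\overline P-\underline P)/V)$.

## III. Formulations for Generators with Finitely Many Levels

### A. Building blocks

Let $\alpha$ and $\beta$ be nonnegative vectors indexed by finite sets of reals. Write $(\alpha,\beta)\in\mathcal B[a,b]$ if they are the row and column sums of a nonnegative matrix whose entry $(i,j)$ vanishes unless $a\le j-i\le b$. The following first-in-first-out fact is classical, and it also underlies the cumulative formulation in [6].

**Lemma 1.** *We have $(\alpha,\beta)\in\mathcal B[a,b]$ if and only if*

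$$
\sum_{i\le s-b}\alpha_i\le\sum_{j\le s}\beta_j\le\sum_{i\le s-a}\alpha_i\qquad\text{for all }s\in\mathbb R. \tag{3}
$$

*One inequality per entry of $\alpha$ and $\beta$ suffices.*

*Proof.* Necessity is immediate. Under (3) the two vectors have the same total mass. For each $\tau>0$ up to this mass, let $i(\tau)$ and $j(\tau)$ be the first indices at which their cumulative sums reach $\tau$. The left inequality at $s=i(\tau)+b$ gives $j(\tau)\le i(\tau)+b$. The right inequality at $s=j(\tau)$ gives $i(\tau)\le j(\tau)-a$. Matching $i(\tau)$ with $j(\tau)$ yields the matrix. Only the values $s=i+b$ on the left and $s=j$ on the right were used. ∎

The *vector of a run* is the vector $(u,v,e,\sigma,x,f)$ of the schedule consisting of that run, with $f$ at its lower bound. Let $\mathcal C$ be the cone generated by these vectors. The next lemma adapts the finite-output argument of [9] and the flow argument behind the formulations of [1], [8].

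**Lemma 2.** *For a generator with level set $\Lambda$, the cone $\mathcal C$ is generated by the runs with all outputs in $\Lambda$. A formulation of $\mathcal C$ of size $R$ yields a convex hull formulation of size $R+O(J'T)$.*

*Proof.* Fix $[t,k]$ and one linear piece of each $c_s$. The corresponding outputs form a polytope on which the run vector is affine. At a vertex, every maximal block of periods joined by tight ramp constraints contains a tight bound on a single output, since otherwise the block could be shifted both up and down. Hence all outputs at a vertex lie in $\Lambda$. This proves the first claim.

Represent an admissible OFF interval $[k+1,t-1]$ of type $j$ by the vector $(e,v,\delta)$ with $e_{k+1}=v_t=\delta_j=1$ and zeros elsewhere. Let $\mathcal C'$ be the cone of these vectors. For each type and each value of $\ell_k$, the admissible lengths form an interval. By Lemma 1, $\mathcal C'$ is a sum of at most $2J'$ cones with formulations of size $O(T)$. Consider the system

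$$
\begin{aligned}
&(u,v,e,\sigma,x,\hat f)\in\mathcal C,\qquad f\ge\hat f,\qquad w,\theta\ge0,\qquad \textstyle\sum_tw_t\le1,\\
&\big(e-\theta,\ v-w,\ \delta-(0,\dots,0,\textstyle\sum_tw_t)\big)\in\mathcal C'.
\end{aligned}\tag{4}
$$

Every schedule satisfies (4), with $w$ marking its first start-up and $\theta$ its last shut-down.

Conversely, expand the two cone members in (4) into runs and OFF intervals. The coefficients form a flow in an acyclic network whose nodes are the start-up and shut-down events. The flow enters according to $w$ and leaves according to $\theta$. It decomposes into paths of total weight at most one, and each path is a schedule. Give the remaining weight to the empty schedule, and add $f-\hat f$ to the cost vector of every schedule. This gives the required convex combination. ∎

A *level network* on the periods $[s_0,s_1]$ has variables $r_{s\lambda}$, $r^+_{s\lambda}$, and $r^-_{s\lambda}$ for each $\lambda\in\Lambda$ with $\underline P_s\le\lambda\le\overline P_s$. They are the mass visiting, entering at, and leaving from the node $(s,\lambda)$. The constraints are $0\le r^\pm\le r$, $r^+_{s_0}=r_{s_0}$, $r^-_{s_1}=r_{s_1}$, and

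$$
(r_{s-1}-r^-_{s-1},\ r_s-r^+_s)\in\mathcal B[-V^e_s,V^u_s]\qquad(s_0<s\le s_1). \tag{5}
$$

By Lemma 1 and flow decomposition, the solutions are exactly the nonnegative combinations of paths that obey the capacity and ramp limits. The size is $O(K)$ per period. The original variables are read off as

$$
(u_s,x_s,f_s)=\sum_\lambda\big(1,\lambda,c_s(\lambda)\big)r_{s\lambda},\qquad v_s=\sum_\lambda r^+_{s\lambda},\qquad e_{s+1}=\sum_\lambda r^-_{s\lambda}. \tag{6}
$$

Whenever an entry represents a start-up, we allow it only for $\lambda\le\overline V^u_s$. Whenever an exit represents a shut-down, we allow it only for $\lambda\le\overline V^e_s$.

### B. Convex hull result

A level network does not remember the age of a run. We recover the age by pinning runs at regularly spaced periods, where Lemma 1 can match their beginnings with their ends. The spacing is borrowed from the block method for sliding-window minima [18].

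**Theorem 1.** *A generator with $K$ levels, $J$ shut-down types, and $J'$ start-up types has a convex hull formulation of size $O(KMT+J'T)$, where*

$$
M=\min\big\{\overline L,\ J+K\min\{J,\log_2(2\overline L)\}\big\}.
$$

*In particular, the size is $O(JK^2T+J'T)$. The implied constants are absolute.*

*Proof.* By Lemma 2 it suffices to formulate $\mathcal C$, and all runs below have outputs in $\Lambda$. We cover the runs by families and add the cones of these families. Overlaps do not change the sum.

For the bound $O(K\overline LT)$, use one level network for each start time $t$. It covers at most $\overline L$ periods, with entries only at $t$ and exits only at admissible lengths. The exit time determines the type.

For the other bound, define a *class* by a set of start times and an interval $[a,b]$ of lengths. These lengths must have one type and be admissible at all of these start times. At most $2J$ classes cover all runs: intersect each type with $[L,\overline L]$ for arbitrary starts, and with $[1,L-1]$ for starts with $L_t=1$.

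*Step 1: lengths within a factor of two.* Let $h$ be a power of two, and consider $n_h$ classes whose lengths lie in $[h,2h-1]$. Each of their runs visits a node $(m,\lambda)$ with $m$ a multiple of $h$. For each such node, create two level networks, truncated to the horizon:

- a left network on $[m-2h+2,m]$, whose entries are start-ups and whose only exit is $(m,\lambda)$;
- a right network on $[m,m+2h-2]$, whose only entry is $(m,\lambda)$ and whose exits are shut-downs.

Let $\alpha_t$ be the mass entering the left network in period $t$, and let $\beta_k$ be the mass leaving the right network in period $k$. If class $i$ has lengths $[a_i,b_i]$, impose

$$
\alpha=\sum_i\alpha^i,\qquad\beta=\sum_i\beta^i,\qquad(\alpha^i,\beta^i)\in\mathcal B[a_i-1,b_i-1], \tag{7}
$$

with $\alpha^i$ supported on the start times of the class. Read off $v$ from the left network, $e$ from the right network, and $(u,x,f)$ from both, counting period $m$ once. Class $i$ contributes $\sum_t\alpha^i_t$ to its shut-down type.

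Every run of these classes through $(m,\lambda)$ gives a solution. Conversely, decompose both networks into paths, and let $y^i$ be the matrices supplied by (7). Take a left path of weight $w'>0$ starting at $t$ and a right path of weight $w''>0$ ending at $k$. Their concatenation satisfies (1), because they meet at $(m,\lambda)$. Give it weight $y^i_{tk}w'w''/(\alpha_t\beta_k)$ in class $i$. Only runs of class $i$ receive positive weight in that class, and summing these weights recovers the weight of every path and every class. Thus the system is exact.

There are at most $KT/h$ nodes $(m,\lambda)$, each requiring size $O(h(K+n_h))$. The total for this value of $h$ is $O(KT(K+n_h))$.

*Step 2: lengths far from both limits.* For a class with lengths $[a,b]$, put $b'=\lceil b/2\rceil$. Call an interval *safe* if it contains at least two multiples of $a$ and at most one multiple of $b'$. A safe interval has length between $a+1$ and $2b'-1\le b$. Every interval with length in $[2a,b']$ is safe.

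Safety can be tracked with six states. A state records the number of multiples of $a$ seen so far, capped at two, and the number of multiples of $b'$ seen so far, which must be zero or one. The state in period $s$ is determined by $s$ and the previous state.

Take one copy of the level network variables on $[1,T]$ for each state. In (5) for a given state, sum the first argument over the states that lead to it. Mass that would next see a second multiple of $b'$ is not allowed to continue. Allow entries only at the start times of the class, in the state determined by that single period. Allow exits only when the first count is two. The paths of this network are exactly the safe runs of the class, and their total weight is added to its shut-down type. The size is $O(KT)$.

*Step 3: counting.* The lengths of a class outside $[2a,b']$ lie in $[a,2a-1]\cup[b'+1,b]$. This set meets at most four ranges $[h,2h-1]$ with $h$ a power of two. Apply Step 1 to the intersections of the classes with these ranges. Then $\sum_hn_h\le8J$, and at most $\min\{8J,\log_2(2\overline L)\}$ values of $h$ are used. Adding the sizes from Steps 1 and 2 proves the bound. ∎

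**Remark 1.** For $K=J=J'=1$, the theorem gives the linear size known without ramping [1], [6]. For bounded $K$, $J$, and $J'$, it removes the factor $\overline L$ that a duration counter would introduce.

## IV. Lower Bounds for General Generators

### A. A probabilistic lemma

We regard an ON interval as a point $(t,k)\in\mathbb Z^2$. For sets $A,B\subseteq\mathbb Z$, define $D=\{k-t:t\in A,\ k\in B\}$ and

$$
\begin{aligned}
Z_0&=\{(t,k):k-t\notin D,\ \text{and }t\in A\text{ or }k\in B\},\\
Z_1&=\{(t,k):k-t\notin D,\ t\notin A,\ k\notin B\}.
\end{aligned}
$$

Let $U\subseteq Z_1$, and let $Y\subset\mathbb Z^2$ be a finite set with a height function $H:Y\to\mathbb Z$. A point $p\in Y$ is *exposed* if

1. $p\in U$;
2. no $q\in Y$ with $H(q)\le H(p)$ lies in $Z_0$;
3. no $q\in Y$ with $H(q)>H(p)$ lies in $Z_1$.

**Lemma 3.** *There are absolute constants $c_0,C_0>0$ and random sets $A$, $B$, and $U\subseteq Z_1$ such that $\Pr[p\in U]=c_0$ for every $p\in\mathbb Z^2$ and, for every fixed $(Y,H)$, the expected number of exposed points is at most $C_0$.*

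*Proof.* See Appendix A. ∎

Each inequality of a formulation will define one pair $(Y,H)$. Exactness will force these pairs to have $\Omega(JKT)$ exposed points in total, in expectation.

### B. The generator and its valid inequalities

Let $1\le J,K\le\overline L\le T/3$ be integers, and put $n=\lceil K/4\rceil$. Call a period $m$ a *marker* if it is a multiple of $2\overline L$ and $m\le T-\overline L$. Define the windows

$$
W^u_m=[m-\overline L+1,m],\qquad W^e_m=[m+n-1,m+\overline L-1].
$$

The generator has the following data.

- In every period, $\underline P_s=1$, $\overline P_s=K$, and $c_s(x)=(x-n-1)^+$.
- The min-up limit $L=\overline L-J+1$ is always enforced, and $\ell=J'=1$. Each admissible length $d\in[L,\overline L]$ has its own shut-down type, counted by $\sigma_d$.
- The start-up limit is $K$ in the windows $W^u_m$, and the shut-down limit is $K$ in the windows $W^e_m$. Elsewhere these limits are zero.
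- We set $V^u_s=1$ for $s\in[m+1,m+n-1]$ and every marker $m$. All other ramp rates are zero.

The set $\{1,\dots,K\}$ is a level set. Every run starts in some $W^u_m$, and by the max-up limit it ends in $W^e_m$ for the same $m$. So each marker lies in at most one run, and the periods $m\pm\overline L$ are always OFF. The output of the run is a constant $\xi$ up to period $m$. From period $m+n-1$ on, it is a constant $\xi+n-1-\Delta$ with $\Delta\ge0$.

Let $E$ be the set of ON intervals of runs. For $p\in E$ and an integer $\xi\in[1,n]$, the *test schedule* $(p,\xi)$ consists of one run on $p$ with initial output $\xi$, with $\Delta=0$, and with $f$ at its lower bound. It is feasible because $2n-1\le K$.

There are at least $T/(5\overline L)$ markers and at least $J/2$ admissible lengths $d>\overline L/2$. For each marker and each such length, there are $d-n+1>\overline L/4$ intervals in $E$. Hence

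$$
|E|\ge JT/40. \tag{8}
$$

**Lemma 4.** *For all $A,B\subseteq\mathbb Z$ and every integer $\tau\in[2,n+1]$, there is a linear function $g_\tau(u,x,f,\sigma)$ that is nonnegative on $\mathcal X$, has nonnegative coefficients on $f$ and $\sigma$, and takes the following values on test schedules:*

$$
g_\tau(p,\xi)=(\xi-\tau)^+\ \text{ if }p\in Z_0,\qquad g_\tau(p,\xi)=(\tau-\xi)^+\ \text{ if }p\in Z_1. \tag{9}
$$

*Proof.* Put $\tilde x_s=x_s-\tau u_s$ and $\hat x_s=x_s-(\tau+n-1)u_s$. Summing over the markers, define

$$
\begin{aligned}
g_\tau=n\sum_{d:\,d-1\in D}\sigma_d+\sum_m\Big[&f_{m+n+1-\tau}-\tilde x_m+2(\tilde x_m-\hat x_{m+n-1})\\
&+\sum_{t\in A\cap W^u_m}(\tilde x_t-\tilde x_{t-1})+\sum_{k\in B\cap W^e_m}(\hat x_k-\hat x_{k+1})\Big].
\end{aligned}
$$

A marker without a run contributes $f_{m+n+1-\tau}\ge0$.

Suppose that $m$ lies in a run $[t,k]$. Then $\tilde x_m=\xi-\tau$ and $\hat x_{m+n-1}=\xi-\tau-\Delta$. The two inner sums equal $\mathbf 1_A(t)(\xi-\tau)$ and $\mathbf 1_B(k)(\xi-\tau-\Delta)$. The ramp limits give $x_{m+i}\ge\xi+i-\Delta$ for $0\le i\le n-1$, so $f_{m+n+1-\tau}\ge(\xi-\tau)^+-\Delta$. Including its shut-down term, the run therefore contributes at least

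$$
(\xi-\tau)^++\big(\mathbf 1_A(t)+\mathbf 1_B(k)-1\big)(\xi-\tau)+n\,\mathbf 1_D(k-t), \tag{10}
$$

with equality for test schedules.

If $t\notin A$ and $k\notin B$, the first two terms sum to $(\tau-\xi)^+$. If exactly one membership holds, they sum to $(\xi-\tau)^+$. If both hold, then $k-t\in D$, and (10) is nonnegative because $\xi-\tau\ge-n$. This proves both validity and (9). ∎

### C. The lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all integers $1\le J,K\le\overline L\le T/3$, every profit-exact linear system for the generator of Section IV-B has at least $cJKT$ inequalities. In particular, this holds for every convex hull formulation of that generator.*

*Proof.* Let the system define a polyhedron $Q$ by equations and by affine inequalities $\eta_1,\dots,\eta_R\ge0$. Fix a point $\pi(p,\xi)\in Q$ above each test schedule. Let $Y_i$ consist of the $p\in E$ with $\eta_i(\pi(p,\xi))>0$ for some $\xi$, and let $H_i(p)$ be the largest such $\xi$. These pairs $(Y_i,H_i)$ are deterministic.

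Now draw $A$, $B$, and $U$ as in Lemma 3. Each $-g_\tau$ is an objective of the form (2). Its maximum over $\mathcal X$ is zero, attained by the empty schedule. By profit-exactness, $g_\tau\ge0$ on $Q$, and its zero set is a nonempty face of $Q$. Let $I_\tau$ index the inequalities that are tight on this whole face. The face consists of the points of $Q$ at which all of them are tight, so

$$
g_\tau(p,\xi)>0\iff\eta_i(\pi(p,\xi))>0\ \text{ for some }i\in I_\tau. \tag{11}
$$

Take $p\in E\cap U$ and $\tau\in[2,n+1]$. By (9), $g_\tau(p,\tau-1)=1$. Hence some $i\in I_\tau$ satisfies $p\in Y_i$ and $H_i(p)\ge\tau-1$. For this $i$, (11) gives $g_\tau(q,H_i(q))>0$ for every $q\in Y_i$. By (9),

$$
H_i(q)>\tau\ \text{ for }q\in Y_i\cap Z_0,\qquad H_i(q)<\tau\ \text{ for }q\in Y_i\cap Z_1.
$$

Since $p\in Z_1$, it follows that $H_i(p)=\tau-1$ and that $p$ is exposed in $(Y_i,H_i)$.

The pair $(i,p)$ determines $\tau$. Thus the $R$ pairs $(Y_i,H_i)$ have at least $n|E\cap U|$ exposed points in total. Taking expectations and using (8),

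$$
C_0R\ge c_0n|E|\ge c_0JKT/160.\qquad∎
$$

**Corollary 1.** *For generators with time-variant limits, two-piece linear production costs, and one shut-down type per run length, the worst-case minimum size of a convex hull formulation is $\Theta(T^3)$. The lower bound persists when the zero ramp rates of Section IV-B are replaced by any sufficiently small $\varepsilon>0$, depending on $T$.*

*Proof.* EUC gives the upper bound [1, Theorem 2]. Theorem 2 with $J=K=\overline L=\lfloor T/3\rfloor$ gives the lower bound.

For the last claim, note that only finitely many functions $g_\tau$ occur for fixed $T$. Let $\Gamma$ be the matrix of their values on the test schedules. These schedules remain feasible after the perturbation.

With $f$ at its lower bound, the perturbed schedule sets are compact and decrease to the original one as $\varepsilon\downarrow0$. So there is $\kappa(\varepsilon)\to0$ such that all inequalities $g_\tau+\kappa(\varepsilon)\ge0$ are valid. By Farkas' lemma, a formulation of size $R$ expresses the matrix with entries $\Gamma+\kappa(\varepsilon)$ as a sum of $R+1$ nonnegative matrices of rank at most one.

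Suppose that size $R$ suffices for arbitrarily small $\varepsilon$. Normalize the factors and pass to a convergent subsequence. This gives $\Gamma=\sum_{i=0}^R\alpha_i\beta_i^{\top}$ with $\alpha_i,\beta_i\ge0$. Then (11) holds with $\beta_i(p,\xi)$ in place of $\eta_i(\pi(p,\xi))$ and with $I_\tau=\{i:\alpha_i(g_\tau)>0\}$. The same counting gives $R+1\ge cJKT$. ∎

**Remark 2.** The lower bound concerns one constraint system that is exact for all objectives (2), including no-load costs of either sign and arbitrary hourly multipliers. EUC has this property. The bound does not cover a system built for a single fixed cost offer.

## V. Comparison of Formulation Sizes

**Corollary 2.** *Let $J,K\le\overline L\le T/3$, and let $J'$ be bounded. Over all generators with $K$ levels, $J$ shut-down types, and max-up limit $\overline L$, the worst-case minimum size of a convex hull formulation is as shown in Table I.*

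**Table I. Worst-case minimum size**

| Parameter range | Size |
|---|---|
| $K$ bounded | $\Theta(JT)$ |
| $J\ge K\log_2(2\overline L)$ | $\Theta(JKT)$ |
| $J\ge\overline L/2$ | $\Theta(K\overline LT)$ |
| All other cases | Between $\Omega(JKT)$ and $O(JK^2T)$ |

*Proof.* Theorem 2 gives the lower bounds. Theorem 1 gives the upper bounds, since $M=O(J)$ in the first three rows. ∎

With a constant shut-down cost and a bounded number of levels, the size is linear for every max-up limit. Either many levels or many shut-down types can force quadratic size, and the two together can force cubic size. These statements are asymptotic. We have not optimized the constants or tested the formulations on market instances.

## VI. Conclusion

We have separated the generator features that EUC treats together. With bounded numbers of output levels and cost types, max-up and flexible time limits can be combined with time-variant ramping at linear size. Output levels and shut-down types have a multiplicative effect, which makes EUC optimal in the worst case for the hull studied here. Two questions remain open. The first is whether the factor $K^2$ in Theorem 1 is needed when $J$ is small. The second is whether every generator with a constant shut-down cost and a bounded number of cost pieces has a subcubic formulation.

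## Appendix A: Proof of Lemma 3

We build $A$ and $B$ from two random rotations of the circle. Sets of this kind are known as Bohr sets [19]. The first rotation controls sets $Y$ that cannot be covered by few lines. The second controls the points on each line.

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to zero in $\mathbb T$. For $i=1,2$, choose $\omega_i,\varphi_i,\psi_i\in\mathbb T$ uniformly, all six independently. Define

$$
\Phi_i(t,k)=(y_i(t),z_i(k))=(\omega_it+\varphi_i,\ \omega_ik+\psi_i).
$$

Each $\Phi_i(p)$ is uniform on $\mathbb T^2$. With $I=\{y:\|y\|<1/20\}$, put

$$
O_0=(\tfrac12+I)\times(\tfrac14+I),\qquad O_1=(\tfrac14+I)\times(\tfrac12+I),\qquad O_2=I\times I.
$$

For any nonempty open subset $O$ of a torus, there is a real trigonometric polynomial of mean one that is nonpositive outside $O$. Indeed, take a continuous function that equals $-1$ outside $O$ and has mean greater than one. Approximate it uniformly within one, and rescale. We call the result a *detector* for $O$.

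*Step 1: two hitting estimates.* Fix detectors $F_0$ and $F_1$ for $O_0$ and $O_1$. Let $\mathcal V$ be a finite nonempty set of primitive integer vectors that contains a vector orthogonal to each nonzero frequency of $F_0$ and $F_1$. Call a subset of $\mathbb Z^2$ *scattered* if no two distinct points in it differ by an integer multiple of a vector in $\mathcal V$.

Averaging over $\varphi_1$ and $\psi_1$, and then over $\omega_1$, gives

$$
\mathbb E\big[F_j(\Phi_1(p))F_j(\Phi_1(q))\big]=\sum_{\nu\in\mathbb Z^2:\ \nu\cdot(p-q)=0}|\widehat F_j(\nu)|^2.
$$

For distinct points of a scattered set, only $\nu=0$ contributes. So the variables $F_j(\Phi_1(p))$ have mean one and are pairwise uncorrelated. Their sum is nonpositive if no point is mapped into $O_j$. By Chebyshev's inequality there is a constant $C_1$ such that every finite nonempty scattered set $Y'$ satisfies

$$
\Pr[\Phi_1(Y')\cap O_j=\emptyset]\le C_1/|Y'|\qquad(j=0,1). \tag{12}
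$$

Next, let $F$ be a detector for an open arc of radius $\rho$ in $\mathbb T$, and let $\mathcal N$ be a finite nonempty set of integers. For each integer $\nu\ne0$, the sum $\sum_{a\in\mathcal N}\exp(2\pi\mathrm i\nu a\omega_2)$ has $L^2$ norm $|\mathcal N|^{1/2}$. Therefore $\sum_{a\in\mathcal N}F(a\omega_2)-|\mathcal N|$ has $L^2$ norm at most $|\mathcal N|^{1/2}\sum_\nu|\widehat F(\nu)|$. Markov's inequality gives

$$
\Pr[a\omega_2\text{ lies outside the arc for all }a\in\mathcal N]\le C_2/|\mathcal N|. \tag{13}
$$

Translating $F$ shows that $C_2$ depends only on $\rho$.

*Step 2: constants for the second rotation.* For $\epsilon>0$, define the open sets

$$
\begin{aligned}
O'_0&=\{(y,z):\min(\|y\|,\|z\|)<\epsilon,\ \|z-y\|>2\epsilon\},\\
O'_1&=\{(y,z):\min(\|y\|,\|z\|)>\epsilon,\ \|z-y\|>2\epsilon\}.
\end{aligned}
$$

Let $\zeta=(\sqrt2,\sqrt3)\in\mathbb T^2$. For $b=(b_1,b_2)\in\mathcal V$, the curve $s\mapsto\zeta+sb$ misses the origin, because $b_2\sqrt2-b_1\sqrt3\notin\mathbb Z$. Since $b\ne0$, there is $s_b\in\mathbb T$ such that exactly one coordinate of $\zeta+s_bb$ is zero.

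Fix $\epsilon$ so small that $\zeta\in O'_1$ and $\zeta+s_bb\in O'_0$ for all $b\in\mathcal V$. By openness, we can then fix $\rho\in(0,1/2)$ such that, for all $b\in\mathcal V$ and all $\zeta'$ in the open square $\Omega$ of radius $\rho$ around $\zeta$,

$$
\zeta'+sb\in O'_0\ \text{ if }\|s-s_b\|<\rho,\qquad\zeta'+sb\in O'_1\ \text{ if }\|s\|<\rho. \tag{14}
$$

*Step 3: the random sets.* Define

$$
\begin{aligned}
A&=\{t:y_1(t)\in\tfrac12+I\}\cup\{t:y_1(t)\in I,\ \|y_2(t)\|<\epsilon\},\\
B&=\{k:z_1(k)\in I,\ \|z_2(k)\|<\epsilon\},\\
U&=\{p:\Phi_1(p)\in O_2,\ \Phi_2(p)\in\Omega\}.
\end{aligned}
$$

The difference $d_i=z_i(k)-y_i(t)$ depends only on $k-t$. Hence $k-t\in D$ implies one of two alternatives:

- $\|d_1-\tfrac12\|<1/10$;
- $\|d_1\|<1/10$ and $\|d_2\|<2\epsilon$.

If $\Phi_1(p)\in O_0\cup O_1$, then $d_1$ is within $1/10$ of $\pm1/4$, which excludes both alternatives. If $\Phi_1(p)\in O_2$, the first alternative is excluded, and $\Phi_2(p)\in O'_0\cup O'_1$ excludes the second. Reading off membership in $A$ and $B$, we obtain for $j=0,1$

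$$
\Phi_1(p)\in O_j\ \Longrightarrow\ p\in Z_j, \tag{15}
$$

$$
\Phi_1(p)\in O_2\ \text{ and }\ \Phi_2(p)\in O'_j\ \Longrightarrow\ p\in Z_j. \tag{16}
$$

By (14) with $s=0$ and by (16), $U\subseteq Z_1$. Also $\Pr[p\in U]=\rho^2/25$, which we take as $c_0$.

*Step 4: counting exposed points.* Fix $(Y,H)$ with $Y\neq\emptyset$, and let $Y^*$ be a maximal scattered subset of $Y$. By maximality, $Y$ is covered by the at most $|\mathcal V||Y^*|$ lines $p+\mathbb Zb$ with $p\in Y^*$ and $b\in\mathcal V$.

Sort $Y^*$ by height. Let $Y^-$ and $Y^+$ be its first and last $\lceil|Y^*|/2\rceil$ points. For any $p\in Y$, either all points of $Y^-$ have height at most $H(p)$, or all points of $Y^+$ have height greater than $H(p)$. By (15), an exposed point can therefore exist only on the event

$$
\mathcal E=\{\Phi_1(Y^-)\cap O_0=\emptyset\}\cup\{\Phi_1(Y^+)\cap O_1=\emptyset\}.
$$

This event depends only on $\Phi_1$. By (12), $\Pr[\mathcal E]\le4C_1/|Y^*|$.

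Now condition on $\Phi_1$, and consider one covering line, with direction $b$. Let $Y'$ consist of the points $q\in Y$ on this line with $\Phi_1(q)\in O_2$. It contains all exposed points on the line.

Fix $p\in Y'$, and write each $q\in Y'$ as $p+a_qb$. The integers $a_q$ are distinct, and $\Phi_2(q)=\Phi_2(p)+(a_q\omega_2)b$. If $p$ is exposed, then $\Phi_2(p)\in\Omega$, so (14) and (16) give

$$
\|a_q\omega_2-s_b\|\ge\rho\ \text{ if }H(q)\le H(p),\qquad\|a_q\omega_2\|\ge\rho\ \text{ if }H(q)>H(p).
$$

One of these two groups contains at least $|Y'|/2$ points, and the groups do not depend on $\Phi_2$. By (13), $p$ is exposed with conditional probability at most $2C_2/|Y'|$. Each line therefore has at most $2C_2$ exposed points in conditional expectation.

Consequently, the expected number of exposed points is at most

$$
\frac{4C_1}{|Y^*|}\cdot|\mathcal V||Y^*|\cdot2C_2=8C_1C_2|\mathcal V|.
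$$

This is an absolute constant, which we take as $C_0$. ∎
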